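# Martingale Designs and the Limits of Variable Screening at Linear Cost

Claude

*Autonomous unpublished manuscript*

Screening by martingale difference correlation, like other marginal methods, assumes that every active predictor has a marginal signal. We determine when this assumption can be dropped at a cost that stays linear in the number $p$ of predictors. The conditional mean is a fixed square-integrable function of $s$ predictors, whose conditional density given the remaining predictors is confined to a prescribed band. The remaining predictors are otherwise arbitrary. The answer depends on whether the band contains an $s$-dimensional law that we call a martingale design. If it does not, an iterated martingale difference divergence procedure retains all active predictors in a list of bounded size. The procedure needs $O(\log p)$ observations and a bounded second moment of the response, and it can be implemented with $O(p)$ statistical queries. If the band contains a martingale design and the regression function is bounded, then every statistical query procedure with tolerance $p^{-o(1)}$ needs $p^{2-o(1)}$ queries to screen under all designs in the class. The same dichotomy holds for conditional quantiles under a corresponding density condition. Finally, a smooth function with nonvanishing partial derivatives can be screened with linearly many queries, on every box and for every bounded density ratio, if and only if all its level sets are additive.

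KEY WORDS: Conditional mean; Dependent predictors; Iterative screening; Martingale difference divergence; Statistical query; Sure screening property.

## 1. INTRODUCTION

Fan and Lv (2008) proposed to shrink an ultrahigh-dimensional regression by examining the $p$ predictors one at a time, at a cost linear in $p$. Later marginal utilities removed the need for a model (Zhu et al. 2011; Li, Zhong, and Zhu 2012). Among them, the martingale difference divergence (MDD) and correlation of Shao and Zhang (2014) target the predictors that enter the conditional mean. The sure screening theorem of Shao and Zhang assumes that each such predictor has a marginal signal. They noted that this can fail, tried an iterated procedure, and found it sensitive to the number of variables kept at each stage. A basic question remains. For which regression functions can the active predictors be found at linear cost, by iteration or otherwise, when the predictors are dependent?

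One line of earlier work studies particular procedures or models. Conditions for marginal regression to succeed in linear models appear in Genovese et al. (2012) and Kazemitabar, Amini, and Talwalkar (2019). Xu, Chen, and Lafferty (2016) treat convex regression, and Chandrasekaran and Klivans (2025) treat Markov random field designs with randomly perturbed external fields. Model-free forward selection is justified by Azadkia and Chatterjee (2021) and, for the conditional mean, by Chatterjee, Niu, and Bhattacharya (2026). Both assume that every insufficient set of predictors is improved appreciably by adding one more, which is a signal condition on the joint law of all $p$ predictors.

A second line gives exact answers for independent predictors. Building on Abbe, Boix-Adserà, and Misiakiewicz (2023), Joshi, Misiakiewicz, and Srebro (2024) show that a leap exponent determines the statistical query complexity of finding the active set under a known product distribution. Theirs is the result closest to ours.

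We locate the boundary of linear cost for unknown, dependent designs. The number $s$ of active predictors is fixed, and cost is measured in statistical queries. We assume that the conditional density of the active predictors given the others lies in a band. Any number of inactive predictors may be correlated with the active ones, and the noise may depend on all predictors. Nevertheless, for a bounded regression function, a condition in $s$ dimensions decides the problem: whether the band contains a *martingale design*. If it does not, a bounded number of MDD screens suffices. If it does, the worst-case cost is essentially quadratic or higher. We express the boundary through a gain–loss ratio. Among smooth functions with nonvanishing partial derivatives, we also identify those that never reach it.

Several ingredients have precedents. Bounding the length of a greedy search by a potential is the method of Kearns and Mansour (1999) and Bresler (2015). Globus-Harris et al. (2023) characterize when boosting for regression reaches the Bayes predictor by a weak learning condition on subpopulations. Our lower bound uses the orthogonality argument of Blum et al. (1994), as do Joshi, Misiakiewicz, and Srebro (2024). The duality is that of Bernardo and Ledoit (2000), and is related to the sign representations of Aspnes et al. (1994). Our contributions are the criterion at which the upper and lower bounds meet, the procedure that attains it, and the classification of smooth functions.

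Section 2 defines martingale designs and gives their properties. Section 3 presents the procedure and the dichotomy, for means and then quantiles. Section 4 contains the classification and examples, and Section 5 concludes. Proofs are in the appendix.

Throughout, $h^\pm=\max(\pm h,0)$, inequalities between vectors are coordinatewise, and a function is *additive* if it has the form $\sum_j g_j(x_j)$. The constants $c,C>0$ may change from line to line.

## 2. MARTINGALE DESIGNS

Let $X\in(0,1)^p$ and $Y\in\mathbf R$. Real-valued predictors, continuous or discrete, are brought into this range by a fixed strictly increasing transformation, and we describe examples on their original scale. Suppose that
$$E(Y\mid X)=m(X_S),\qquad |S|=s,\tag{1}$$
and write $Z=X_{S^c}$. When discussing $m$ we label $S=\{1,\dots,s\}$.

Fix a product probability measure $\nu=\nu_1\otimes\cdots\otimes\nu_s$ on a product subset of $(0,1)^s$, and a measurable function $\ell$ on that set with $0<\ell\le1$. Put $\bar\ell=\int\ell\,d\nu$. We assume that $m\in L^2(\nu)$ and that $m$ is not almost everywhere equal to a function of fewer than $s$ arguments. The only condition on the design is the following.

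**A1.** Given $Z=z$, the vector $X_S$ has a density $q(\cdot\mid z)$ with respect to $\nu$, and
$$a(z)\,\ell(x)\le q(x\mid z)\le b(z)$$
for some nonnegative functions $a,b$ with $Eb(Z)\le Ea(Z)$.

With $\ell\equiv1/\Lambda$, this covers every design for which $\sup_xq(x\mid z)\le\Lambda\inf_xq(x\mid z)$ for all $z$.

It also covers every standardized Gaussian design with $\operatorname{cov}(X_S\mid Z)\succeq\kappa I$, however large the top eigenvalue of $\operatorname{cov}(X)$ may be. To see this, take $\nu$ to be a product of Laplace laws and put $\mu=E(X_S\mid Z)$. Then
$$c\,e^{-(|\mu|^2+|x|^2)/\kappa}\le q(x\mid Z)\le Ce^{\sum_j|\mu_j|}.$$
Hence A1 holds with $\ell(x)=c\,e^{-|x|^2/\kappa}$, where $c$ depends only on $s$ and $\kappa$.

The *band* $\mathcal Q(\ell)$ is the set of probability measures proportional to $w\,d\nu$ with $\ell\le w\le1$.

**Definition (Martingale design).** A law $Q\in\mathcal Q(\ell)$ is a martingale design for $m$ if there is a proper subset $T\subsetneq S$ such that, under $Q$, for every $j\in S\setminus T$,
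$$X_j\text{ is independent of }X_T\qquad\text{and}\qquad E(m\mid X_T,X_j)=E(m\mid X_T).\tag{2}$$

For $T=\emptyset$, this says that $m-Em$ is a martingale difference, in the sense of Shao and Zhang, with respect to each active predictor. The predictors outside $T$ may depend on one another.

To measure departures from (2), we attach $X_T$ to the response. For any set $T$ of predictors, let $V_T$ be the random function
$$V_T(u)=(1,Y)\,\mathbf 1(X_T\ge u),\qquad u\in(0,1)^T,$$
viewed in $L^2((0,1)^T;\mathbf R^2)$. With primes denoting an independent copy,
$$\langle V_T,V_T'\rangle=(1+YY')\prod_{i\in T}\min(X_i,X_i').$$
The MDD of a Hilbert-valued response (Lee, Zhang, and Shao 2020) is given by
$$
\begin{aligned}
\operatorname{MDD}(V_T\mid X_j)^2&=-E\big[\langle V_T-EV_T,V_T'-EV_T\rangle\,|X_j-X_j'|\big]\\
&=2\int_0^1\big\|\operatorname{cov}\{V_T,\mathbf 1(X_j\le t)\}\big\|^2dt.
\end{aligned}\tag{3}
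$$
The second equality follows from $|x-x'|=\int\{\mathbf 1(x\le t)-\mathbf 1(x'\le t)\}^2dt$. For $T=\emptyset$ we recover $\operatorname{MDD}(Y\mid X_j)$.

The value of (3) is unchanged if $Y$ is replaced by $m(X_S)$. When $T\cup\{j\}\subset S$ and $X_S\sim Q$, we may therefore denote the divergence by $\operatorname{MDD}_Q$. Define
$$\gamma(\ell)=\min_{T\subsetneq S}\ \inf_{Q\in\mathcal Q(\ell)}\ \max_{j\in S\setminus T}\operatorname{MDD}_Q(V_T\mid X_j),\qquad
\eta=\min\Big\{1,\ \sup_{0<\rho<1}\frac{(1-\rho)\,\bar\ell\,\gamma(\rho\ell)}{s}\Big\}.$$
Let $\Lambda^*(m)\in[1,\infty]$ be the infimum of those $\Lambda$ for which $\mathcal Q(1/\Lambda)$ contains a martingale design.

The *gain–loss ratio* of a linear space $\mathcal H\subset L^1(\nu)$ is
$$\operatorname{GL}(\mathcal H)=\sup_{0\ne h\in\mathcal H}\frac{\int h^+d\nu}{\int h^-d\nu}.$$
Given probability measures $\pi_j\ll\nu_j$, let $\mathcal H_{T,\pi}$ be spanned by the functions $m^e\phi(x_T)\{\psi(x_j)-\int\psi\,d\pi_j\}$, where $e\in\{0,1\}$, $j\in S\setminus T$, and $\phi,\psi$ are bounded. For real $c$, let $\mathcal H_c=\{(m-c)g: g\text{ bounded and additive}\}$.

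**Theorem 1.**

1. Condition (2) holds for $T$ and $j$ if and only if $\operatorname{MDD}_Q(V_T\mid X_j)=0$.
2. We have $\eta>0$ if and only if $\mathcal Q(\ell)$ contains no martingale design. The infimum defining $\Lambda^*(m)$ is attained when it is finite.
3. We have $\Lambda^*(m)=\min_{T\subsetneq S}\inf_\pi\operatorname{GL}(\mathcal H_{T,\pi})$. The term with $T=\emptyset$ equals $\inf_c\operatorname{GL}(\mathcal H_c)$.
4. Suppose that for every real $c$ there is an additive $g_c$, with components in $L^2(\nu_j)$, such that $(m-c)g_c>0$ wherever $m\ne c$. Then $m$ has no martingale design, whatever $\ell$ is.

*Remark 1.* Part 4 includes $m=F\{\sum_jf_j(x_j)\}$ with $f_j\in L^2(\nu_j)$ and any continuous nondecreasing link $F$. At the other extreme, $\mathcal Q(1)=\{\nu\}$, so $\Lambda^*(m)>1$ says that $m$ has correlational leap exponent one under the product design.

## 3. ITERATED MDD SCREENING AND ITS OPTIMALITY

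For a finite partition $\Pi$ of the predictor space and $j\notin T$, set
$$G_{T,\Pi}(j,t)=2\sum_{A\in\Pi}P(A)\big\|\operatorname{cov}_A\{V_T,\mathbf 1(X_j\le t)\}\big\|^2,\qquad \omega_{T,\Pi}(j)=\int_0^1G_{T,\Pi}(j,t)\,dt.$$
The subscript $A$ denotes conditioning on $X\in A$, and strata of probability zero are omitted. Thus $\omega_{T,\Pi}(j)$ is the squared MDD averaged over strata. Hats denote the plug-in versions based on $n$ iid observations.

Choose budgets $K\ge2$ and $d\le p$, and break ties by a fixed rule. The procedure has two parts.

1. *Candidates for a set $T$.* Start with the trivial partition and repeat the following $K$ times. Choose $j\notin T$ to maximize $\widehat\omega_{T,\Pi}(j)$, choose $t$ to maximize $\widehat G_{T,\Pi}(j,t)$, and split every stratum by $\mathbf 1(X_j\le t)$. Let $\mathcal L(T)$ be the set of indices chosen.
2. *Iteration.* Put $\mathcal T_0=\{\emptyset\}$ and $\mathcal T_{h+1}=\{T\cup\{j\}:T\in\mathcal T_h,\ j\in\mathcal L(T)\}$. Return the union $\widehat{\mathcal D}_{K,d}$ of the sets in $\mathcal T_1,\dots,\mathcal T_d$.

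The procedure performs at most $2K^d$ marginal screens, each taking $O(n^2p)$ operations, and it retains at most $2K^d$ predictors. It does not use $m$, $\nu$, or $\ell$.

**Theorem 2.** Assume (1) and A1, and suppose that $\mathcal Q(\ell)$ contains no martingale design. Let $B\ge\max(1,EY^2)$ be finite and put $K_0=\lfloor4B/\eta^2\rfloor+1$. There is an absolute constant $C$ such that, if
$$n\ge CB^2\eta^{-4}(K_0+s)\big(\log p+4^{K_0}\big),\tag{4}$$
then
$$P\big(S\subset\widehat{\mathcal D}_{K,d}\text{ for all }K\ge K_0,\ d\ge s\big)\ \ge\ 1-\frac1p-P\Big(\frac1n\sum_{i=1}^nY_i^2>B\Big).$$

*Remark 2.* The last probability is at most $EY^2/B$. Fix $(m,\nu,\ell)$ and a bound on $EY^2$, and let $p\to\infty$. Any prescribed confidence is then reached with $n=O(\log p)$ and a list of bounded size. If $K$ and $d$ diverge, however slowly, the sure screening property holds whenever $\log p=o(n)$. Condition (4) does not involve $K$ or $d$, so choosing them too large costs only computation and list length.

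For the converse we use the model of Kearns (1998). A *statistical query procedure* with tolerance $\varepsilon\in(0,1]$ adaptively chooses functions $\phi(X,Y)$ with values in $[-1,1]$. For each one, it receives from an oracle some number within $\varepsilon$ of $E\phi(X,Y)$. A query may involve all $p$ predictors, the procedure may be randomized, and computation between queries is unrestricted. Sample averages correspond to $\varepsilon$ of order $n^{-1/2}$.

**Theorem 3.** Fix $m$, $\nu$, and $\ell$.

1. Suppose that $\mathcal Q(\ell)$ contains no martingale design, and let $B\ge1$. For some $C=C(s,B,\eta)$, there is a procedure with at most $Cp$ queries of tolerance $1/C$ that returns at most $C$ predictors. Its output contains $S$ for every law satisfying (1), A1, and $EY^2\le B$, and for every oracle.
2. Suppose that $\mathcal Q(\ell)$ contains a martingale design and that $m$ is bounded. Let $p\ge2s$, and consider any procedure that makes $M$ queries of tolerance $\varepsilon$ and returns a set $\widehat{\mathcal D}$ of at most $k$ predictors. There are a law satisfying (1), A1, and $|Y|\le2\sup|m|$, and an oracle, such that
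$$P(S\subset\widehat{\mathcal D})\le C\Big(\frac{M}{p^2\varepsilon^\beta}+\frac kp\Big).$$
Here $C=C(s,\ell)$ and $\beta=s+3$. If $\inf\ell>0$, one may take $\beta=2$.

In the second case, reducing the dimension to $o(p)$ with tolerance $p^{-o(1)}$ takes $p^{2-o(1)}$ queries, even if $m$ is known. For bounded $m$ and $\ell\equiv1/\Lambda$, the cost at constant tolerance is therefore $O(p)$ when $\Lambda<\Lambda^*(m)$ and at least of order $p^2$ when $\Lambda\ge\Lambda^*(m)$.

We turn to conditional quantiles. Let $Y\in(0,1)$ and $\tau\in(0,1)$, and replace (1) by
$$P\{Y\le m(X_S)\mid X\}=\tau.\tag{5}$$
The other quantiles may depend on any of the predictors. Now let $\ell$ be a function of $(x,y)$ with $0<\ell\le1$.

**B1.** Condition A1 holds for the conditional density of $(X_S,Y)$ given $Z$, with respect to $d\nu\,dy$.

Let $\mathcal Q_\tau(\ell)$ consist of the laws proportional to $w\,d\nu\,dy$ such that $\ell\le w\le1$ and
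$$\int w(x,y)\,[\tau-\mathbf 1\{y\le m(x)\}]\,dy=0\qquad\text{for almost all }x.\tag{6}$$
Call such a law a martingale design if, for some $T\subsetneq S$, each $X_j$ with $j\in S\setminus T$ is independent of $(X_T,Y)$. In the procedure and in the definition of $\eta$, use $V_T(u_0,u)=\mathbf 1(Y\ge u_0,X_T\ge u)$.

**Theorem 4.** Theorems 2 and 3 hold for quantile screening, with (5), B1, and $\mathcal Q_\tau(\ell)$ in place of (1), A1, and $\mathcal Q(\ell)$. Here $B=1$, and the law in the lower bound has $Y\in(0,1)$. A function $m$ satisfying the hypothesis of Theorem 1(4) has no martingale design in $\mathcal Q_\tau(\ell)$.

## 4. WHICH REGRESSION FUNCTIONS CAN BE SCREENED

We return to the conditional mean. Theorem 1(4) shows that additive level sets protect against every band. For smooth monotone functions, nothing else does so on every box.

**Theorem 5.** Let $\Omega\subset(0,1)^s$ be an open box with $s\ge2$. Let $m\in C^\infty(\Omega)$ have nowhere vanishing first partial derivatives. The following are equivalent.

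(a) We have $\Lambda^*(m)=\infty$ whenever $\nu$ is uniform on a closed box in $\Omega$ with nonempty interior.

(b) For each $c\in m(\Omega)$, there are smooth functions $g_1,\dots,g_s$ with nonvanishing derivatives, defined on the coordinate projections of $\{m=c\}$, such that $\sum_jg_j(x_j)=0$ on $\{m=c\}$.

For $s=2$, both conditions always hold.

*Example 1 (two similar functions).* Take positive predictors. The level sets of $x_1x_2+x_1x_3+x_2x_3$ are given by $\sum_j\arctan(x_j/\sqrt c)=\pi/2$, so this function can be screened at linear cost in every band. For $x_1x_2+x_3x_4$, condition (b) would give $g_1'(x_1)/g_3'(x_3)=x_2/x_4$ on a level set. This is impossible, because $x_2/x_4$ varies along the level set when $x_1$ and $x_3$ are fixed. Although the second function increases in every argument, it needs at least quadratic cost on some box for some finite $\Lambda$.

*Example 2 (a nearly linear model).* Let $\nu$ be uniform on $(0,1)^3$ and $m=x_1+x_2+x_3+\theta x_1^2x_2$. Then $\Lambda^*(m)=\infty$ for $\theta=0$, but $\Lambda^*(m)<\infty$ for every $0<\theta\le1/20$. Otherwise Lemma A.3, applied to $2m-3$ in the coordinates $2x_j-1$, would give
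$$\frac{g_1'(x_1)}{g_2'(x_2)}=\frac{1+2\theta x_1x_2}{1+\theta x_1^2}$$
on an open set. The right side does not factor in this way.

*Example 3 (an exact threshold).* Let $\nu$ be uniform on $\{-1,1\}^2$ and $m=x_1x_2+\theta(x_1+x_2)$ with $\theta\ge0$. Only $T=\emptyset$ can satisfy (2). It does so exactly when, for some $c$, the table $w(m-c)$ has zero row and column sums, that is, when it is a multiple of $x_1x_2$. This means $-1<c<1-2\theta$ and $w\propto1/|m-c|$. The ratio $\max w/\min w$ is smallest at $c=-\theta$. Therefore
$$\Lambda^*(m)=\frac{1+3\theta}{1-\theta}\quad\text{for }\theta<1,\qquad\Lambda^*(m)=\infty\quad\text{for }\theta\ge1.$$

*Example 4 (why predictors are attached to the response).* Let $m=2x_1+v$ on $\{-1,1\}^3$, where $v=(x_2-x_1/2)x_3$. Since $m$ has the sign of $x_1$, only $T=\{1\}$ could satisfy (2). As in Example 3, the mean condition forces $w\propto1/|v-c|$ for each value of $x_1$, with $|c|<1/2$. Then $P(X_2=X_1\mid X_1)>1/2$, so the independence condition fails and $\Lambda^*(m)=\infty$.

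Under the design $w\propto1/|v|$, however, neither $X_2$ nor $X_3$ improves the conditional mean given $X_1$. The signal condition of forward selection thus fails, while Theorem 2 applies. Dependence among predictors has also been used to assist screening in linear models (Ke, Jin, and Fan 2014).

## 5. DISCUSSION AND CONCLUSIONS

For a bounded regression function and a band of designs, iterated MDD screening succeeds whenever any statistical query procedure with constant tolerance and $o(p^2)$ queries can reduce the dimension to $o(p)$. Within this model, no other utility or iteration scheme enlarges the class of functions that can be screened. Theorem 5 shows that a model-free procedure still relies on structure: among smooth monotone functions, validity on all boxes and for all bounded density ratios amounts to additivity of the level sets.

The results have three limitations. First, they concern the worst case over a band, and a particular design in a hard band may be easy. Second, the lower bound counts queries and is not a bound on running time. Fast matrix multiplication can find some interacting pairs in subquadratic time (Valiant 2015). Third, (4) has a term exponential in $\eta^{-2}$, and the bound on the list size is exponential in $s$, so the theory is mainly informative for fixed $m$. We have not determined the best dependence on $\eta$, or the exact exponent of $p$ when a martingale design exists.

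## TECHNICAL APPENDIX

**Proof of Theorem 1.**

1. By (3), the divergence vanishes if and only if $\operatorname{cov}_Q\{m^e\mathbf 1(X_T\ge u),\mathbf 1(X_j\le t)\}=0$ for $e=0,1$ and almost all $(u,t)$. By one-sided continuity and a monotone class argument, this is equivalent to
$$\operatorname{cov}_Q\{m^e\phi(X_T),\psi(X_j)\}=0\quad\text{for }e=0,1\text{ and all bounded }\phi,\psi.\tag{A.1}$$
The case $e=0$ is independence. Given independence, the case $e=1$ says that $E[\{m-E(m\mid X_T)\}\phi\psi]=0$, which is the mean condition in (2).

2. A martingale design in $\mathcal Q(\ell)$ makes $\gamma(\rho\ell)=0$ for all $\rho$. Conversely, suppose $\eta=0$. There are $\rho_k\uparrow1$, functions $w_k$ with $\rho_k\ell\le w_k\le1$, and a fixed $T$ for which all the divergences with $j\in S\setminus T$ tend to zero. A subsequence of $w_k$ converges weak-* in $L^\infty(\nu)$ to some $w$ with $\ell\le w\le1$. Since $m\in L^1(\nu)$ and $\int w_k\,d\nu$ is bounded away from zero, the covariances in (3) are uniformly bounded and converge for each $(u,t)$. By dominated convergence and part 1, $w$ gives a martingale design.

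   In particular, if $\mathcal Q(1/\Lambda)$ contains no martingale design, neither does $\mathcal Q(\rho/\Lambda)$ for some $\rho<1$. This proves attainment.

3. Let $\mathcal W=\{w:1/\Lambda\le w\le1\}$. For $h\in L^1(\nu)$,
$$\min_{w\in\mathcal W}\int wh\,d\nu=\Lambda^{-1}\int h^+d\nu-\int h^-d\nu.$$
If some $w\in\mathcal W$ annihilates $\mathcal H$, it follows that $\operatorname{GL}(\mathcal H)\le\Lambda$. Conversely, assume this inequality and take $h_1,\dots,h_k\in\mathcal H$. The compact convex set $\{(\int wh_i\,d\nu)_{i\le k}:w\in\mathcal W\}$ cannot be strictly separated from zero, so it contains zero. Weak-* compactness now gives one $w\in\mathcal W$ that annihilates all of $\mathcal H$.

   By (A.1), annihilating $\mathcal H_{T,\pi}$ is equivalent to (2) together with the marginals $\pi_j$. Annihilating $\mathcal H_c$ is equivalent to $E(m\mid X_j)=c$ for all $j$. Both formulas follow.

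4. Suppose (2) holds with weight $w$. For almost every $x_T$, put $c=E(m\mid X_T=x_T)$. The function $w(x_T,\cdot)\{m(x_T,\cdot)-c\}$ is square integrable and orthogonal to every square-integrable function of one remaining coordinate. It is therefore orthogonal to $g_c(x_T,\cdot)$. Their product is positive wherever $m\ne c$, so $m(x_T,\cdot)=c$ almost everywhere. Thus $m$ depends only on $x_T$, a contradiction. □

The upper bounds rest on two lemmas. Write $I_j=\mathbf 1(X_j\le\cdot)\in L^2(0,1)$ and
$$H_{T,\Pi}(j)=\sum_{A\in\Pi}P(A)\operatorname{MDD}_A(V_T\mid X_j)=\sqrt2\sum_{A\in\Pi}\big\|E[\mathbf 1_AV_T\otimes(I_j-E_AI_j)]\big\|.\tag{A.2}$$
Jensen's inequality gives $\omega_{T,\Pi}(j)\ge H_{T,\Pi}(j)^2$ under any law.

**Lemma A.1.** Assume (1) and A1. If $T\subsetneq S$ and the strata of $\Pi$ are determined by $Z$, then $\max_{j\in S\setminus T}H_{T,\Pi}(j)\ge\eta$.

*Proof.* Put $\alpha_A=E\{a(Z)\mathbf 1_A\}$ and $\beta_A=E\{b(Z)\mathbf 1_A\}$. The unnormalized density of $X_S$ on $A$ is $q_A(x)=E\{q(x\mid Z)\mathbf 1_A\}$, and it satisfies $\alpha_A\ell\le q_A\le\beta_A$. Also $E_A(Y\mid X_S)=m(X_S)$.

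Fix $\rho\in(0,1)$ and call $A$ good if $\alpha_A\ge\rho\beta_A$. On a good stratum the law of $X_S$ belongs to $\mathcal Q(\rho\ell)$, so $\sum_{j\in S\setminus T}\operatorname{MDD}_A(V_T\mid X_j)\ge\gamma(\rho\ell)$. The other strata have $\sum\alpha_A\le\rho Eb\le\rho Ea$. Since $P(A)\ge\bar\ell\alpha_A$ and $Ea\ge Eb\ge1$, the good strata have total probability at least $(1-\rho)\bar\ell$. Hence
$$\sum_{j\in S\setminus T}H_{T,\Pi}(j)\ge(1-\rho)\,\bar\ell\,\gamma(\rho\ell).$$
Divide by $s$ and take the supremum over $\rho$. □

**Lemma A.2.** Under any law, and for any sequence of splits $(j_i,t_i)$ producing partitions $\Pi_0,\Pi_1,\dots$,
$$2\sum_iG_{T,\Pi_{i-1}}(j_i,t_i)\le E\|V_T\|^2\le1+EY^2.$$

*Proof.* The quantity $\sum_AP(A)\|E_AV_T\|^2$ lies between $0$ and $E\|V_T\|^2$. Splitting $A$ by an indicator $I$ with $E_AI=\theta\in(0,1)$ increases it by
$$\frac{P(A)\|\operatorname{cov}_A(V_T,I)\|^2}{\theta(1-\theta)}\ge4P(A)\|\operatorname{cov}_A(V_T,I)\|^2.$$
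If $\theta\in\{0,1\}$, the covariance is zero. Sum over strata and steps. □

**Proof of Theorem 2.** We first transfer Lemma A.1 to the sample. Let $R=12B/\eta$, and let a superscript $R$ indicate that $Y$ is truncated to $[-R,R]$. By (A.2), replacing $V_T$ by $\widetilde V_T$ changes $H$ by at most $\sqrt2E\|V_T-\widetilde V_T\|$. Since $|Y-Y^R|\le Y^2/R$, on the event $n^{-1}\sum Y_i^2\le B$ we have, for all $T,\Pi,j$,
$$|H-H^R|+|\widehat H-\widehat H^R|\le2\sqrt2B/R\le\eta/4.\tag{A.3}$$

Fix $T\subsetneq S$, an index $j\in S\setminus T$, and a sequence of $K_0$ inactive indices. Let $\Delta$ be the supremum of $|\widehat H^R_{T,\Pi}(j)-H^R_{T,\Pi}(j)|$ over all partitions obtained by splitting on that sequence. Trivial splits are allowed, so shorter sequences are included.

For $W=(Y^R)^e\mathbf 1(X_T\ge u)$ and $I=\mathbf 1(X_j\le t)$, the function inside the norm in (A.2) equals $z_3-z_1z_2/z_0$, where
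$$(z_0,z_1,z_2,z_3)=E\{\mathbf 1_A\,(1,I,W,WI)\}.\tag{A.4}$$
Both this vector and its sample version lie in the convex cone defined by $0\le z_1\le z_0$ and $|z_2|,|z_3|\le Rz_0$. On that cone the function, set to zero at the vertex, is Lipschitz, with partial derivatives bounded by $R,R,1,1$.

Replacing one observation affects at most two strata, so it changes $\Delta$ by at most $CR/n$. For axis-parallel boxes $A$ in $v$ given coordinates and a fixed variable $\xi$ with $|\xi|\le1$, the Vapnik–Chervonenkis maximal inequality gives
$$E\sup_A|(P_n-P)\xi\mathbf 1_A|\le C\sqrt{v/n}$$
(van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). There are at most $2^{K_0}$ strata, so $E\Delta\le C2^{K_0}R\sqrt{(K_0+s)/n}$. By (4), this is at most $\eta/8$. McDiarmid's inequality then yields
$$P(\Delta>\eta/4)\le\exp(-cn\eta^2/R^2).$$
There are at most $s2^sp^{K_0}$ choices of $T$, $j$, and the sequence. By (4), with probability at least $1-1/p$ we have $\Delta\le\eta/4$ for all of them.

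Suppose this event and (A.3) both hold, and let $T\subsetneq S$. If the first $K_0$ indices chosen for $T$ were all inactive, Lemma A.1 would apply at each of those steps and give
$$\widehat G_{T,\Pi_{i-1}}(j_i,t_i)\ge\max_{j\notin T}\widehat\omega_{T,\Pi_{i-1}}(j)\ge\max_{j\in S\setminus T}\widehat H_{T,\Pi_{i-1}}(j)^2\ge\eta^2/4.$$
Lemma A.2 for the empirical law would then give $K_0\eta^2/2\le2B$, contrary to the definition of $K_0$. So $\mathcal L(T)$ meets $S\setminus T$ for every $T\subsetneq S$. By induction, $\mathcal T_h$ contains a subset of $S$ of size $h$ for each $h\le s$. Hence $S\in\mathcal T_s$. □

**Proof of Theorem 3.**

*Part 1.* Truncate $Y$ at $R=12B/\eta$, and round each predictor up to a multiple of $1/N$. Rounding changes $V_T$ by at most $R\sqrt{2s/N}$ and $I_j$ by at most $N^{-1/2}$ in norm. By (A.2) and Lemma A.1, we can choose $N=N(s,B,\eta)$ so that the modified law satisfies $\max_{j\in S\setminus T}H_{T,\Pi}(j)\ge\eta/2$ whenever $T\subsetneq S$ and $\Pi$ is determined by $Z$.

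Take $K=2K_0$ and $d=s$. Under the modified law, each $G_{T,\Pi}(j,\cdot)$ is a step function with boundedly many values. Each value is a weighted sum of boundedly many terms $(z_3-z_1z_2/z_0)^2/z_0$, with $z$ as in (A.4). These terms are Lipschitz on the cone. After projecting the oracle's answers onto the cone, a bounded number of queries of constant tolerance therefore determines $G_{T,\Pi}(j,\cdot)$ uniformly within $\eta^2/16$.

Run the procedure with these estimates, which takes $O(p)$ queries. For $T\subsetneq S$, as long as only inactive predictors have been chosen, the next split has $G\ge\eta^2/4-\eta^2/8=\eta^2/8$. By Lemma A.2, there are at most $8B/\eta^2<K$ such splits. The induction in the previous proof completes the argument.

*Part 2.* Let $Q$ and $T$ satisfy (2), and put $r=s-|T|$ and $R=2\sup|m|$. Draw $X_S$ from $Q$, and let $Y=\pm R$ with probabilities $(1\pm m/R)/2$. Since $Y$ takes two values, (2) implies that each $X_j$ with $j\in S\setminus T$ is independent of $W=(X_T,Y)$.

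Let $q$ be the density of $(X_S,Y)$ with respect to $\nu$ times the uniform law on $\{\pm R\}$. Then $\ell/2\le q\le2/\bar\ell$. Denote the marginal densities of $W$ and $X_j$ by $q_W$ and $q_j$.

Give $X_T$ fixed positions among the $p$ predictors. Divide the other positions into $r$ groups, indexed by $j\in S\setminus T$, each of size $N=\lfloor(p-|T|)/r\rfloor\ge p/(2s)$. Any leftover predictors are constant. Under the reference law $P_0$, all predictors in group $j$ have density $q_j$, and they and $W$ are mutually independent, with $W$ having density $q_W$.

Let $\mathbf i$ select one position from each group. Under $P_{\mathbf i}$, the pair $(W,X_{\mathbf i})$ has density $q$. The other predictors are distributed as under $P_0$, independently of this pair. Each $P_{\mathbf i}$ satisfies (1) and A1, and
$$\frac{dP_{\mathbf i}}{dP_0}=L(W,X_{\mathbf i}),\qquad L=\frac{q}{q_W\prod_jq_j},\qquad E_0(L\mid W,X_{i_j})=1.\tag{A.5}$$
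The last identity is the independence of $X_j$ and $W$.

Put $\delta=\varepsilon/\{4(r+1)^2\}$ and $L'=L\,\mathbf 1(q_W\ge\delta,\ \min_jq_j\ge\delta)$. A density with respect to a probability measure falls below $\delta$ with probability at most $\delta$ under its own law. With norms taken under $P_0$, this gives
$$\|L-L'\|_1\le(r+1)\delta,\qquad\|L'\|_2^2\le\sup L'\le C\varepsilon^{-(r+1)}.$$
If $\inf\ell>0$, take instead $L'=L$, which is bounded. In both cases $\|L'\|_2^2\le C\varepsilon^{2-\beta}$.

Let $L'=\sum_{F\subset S\setminus T}L'_{F,\mathbf i}$ be the Hoeffding decomposition in the coordinates $X_{\mathbf i}$, conditionally on $W$. By (A.5), the term with $F=\emptyset$ is within $(r+1)\delta$ of $1$ in $L^1$, and each term with $|F|=1$ has $L^1$ norm at most $2(r+1)\delta$. For every query $\phi$, therefore,
$$|E_{\mathbf i}\phi-E_0\phi|\le\frac\varepsilon2+\Big|\sum_{|F|\ge2}E_0(\phi L'_{F,\mathbf i})\Big|.$$
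For fixed $F$, the function $L'_{F,\mathbf i}$ depends on $\mathbf i$ only through $\mathbf i_F$, and distinct values of $\mathbf i_F$ give orthogonal functions. By Bessel's inequality, the average of $\{E_0(\phi L'_{F,\mathbf i})\}^2$ over $\mathbf i$ is at most $\|L'\|_2^2N^{-|F|}$. By Markov's inequality, $|E_{\mathbf i}\phi-E_0\phi|>\varepsilon$ for at most a fraction $C/(p^2\varepsilon^\beta)$ of the choices of $\mathbf i$.

Let the oracle return $E_0\phi$ whenever that answer is admissible, and $E_{\mathbf i}\phi$ otherwise. Fix the internal randomness of the procedure and run it with the answers $E_0\phi$. This produces $M$ queries and a set $\mathcal D_0$, none of which depends on $\mathbf i$. The actual run coincides with this one except for a fraction $CM/(p^2\varepsilon^\beta)$ of the choices of $\mathbf i$. The set $\mathcal D_0$ contains $\mathbf i$ for at most a fraction $k/N$. Averaging over the internal randomness and over $\mathbf i$ shows that some $\mathbf i$ satisfies the bound. □

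**Proof of Theorem 4.** We list the changes to the preceding proofs.

The divergence now vanishes exactly when $X_j$ is independent of $(X_T,Y)$, by the argument for Theorem 1(1). Constraint (6) is linear and weak-* closed, so the proof of Theorem 1(2) applies. By (5), the constraint holds conditionally on every stratum determined by $Z$. A good stratum therefore has its law in $\mathcal Q_\tau(\rho\ell)$, which gives Lemma A.1.

We have $\|V_T\|\le1$, and $Y$ enters $V_T$ as one more coordinate of a box. The proofs of Theorem 2 and Theorem 3(1) thus apply without truncation, with $Y$ rounded along with the predictors in the latter. In the proof of Theorem 3(2), take $q$ to be the density of the martingale design itself. Then $\ell\le q\le1/\bar\ell$, (A.5) holds, and each $P_{\mathbf i}$ satisfies (5) and B1.

For the last assertion, suppose a martingale design exists with weight $w$ and set $T$. For almost every $x_T$, let $c$ be the $\tau$th quantile of $Y$ given $X_T=x_T$. By (6),
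$$\int w(x,y)\{\tau-\mathbf 1(y\le c)\}\,dy=\int_c^{m(x)}w(x,y)\,dy,$$
which has the sign of $m(x)-c$. By independence, this function is orthogonal to every square-integrable function of one remaining coordinate. Integrating it against $g_c(x_T,\cdot)$ gives the same contradiction as in Theorem 1(4). □

The proof of Theorem 5 uses the following observation. If a smooth function has positive partial derivatives on an open box in $\mathbf R^v$, then each nonempty level set is diffeomorphic to $\mathbf R^{v-1}$. Indeed, map the box onto $\mathbf R^v$ by increasing changes of each coordinate. Every line parallel to $(1,\dots,1)$ then crosses the level set exactly once, and transversally.

**Lemma A.3.** Let $s\ge3$. Let $f$ be smooth on $[-1,1]^s$, with positive partial derivatives and $|f(x)-\sum_jx_j|\le1/10$. Suppose that $\Lambda^*(f)=\infty$ for the uniform measure. Then there are smooth functions $g_j$ on $(-1,1)$, with $g_j'>0$, such that $\sum_jg_j(x_j)=0$ on $\Gamma=\{x\in(-1,1)^s:f(x)=0\}$.

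*Proof.* We construct an additive function with the sign of $f$, and then show that it is smooth with positive derivatives.

*Step 1: a bounded limit.* By Theorem 1(3), there are bounded additive functions $g^k$ with $\|g^k\|_1=1$ and $\int(fg^k)^-\to0$. Write $g^k=\sum_jg^k_j$ with $g_j^k=E(g^k\mid x_j)-(1-1/s)Eg^k$, so that $\|g_j^k\|_1\le2$.

Fix $j$ and write $x=(t,y)$ with $t=x_j$. For all $t$, we have $f\ge1/2$ when $y\in U=[0.9,1]^{s-1}$ and $f\le-1/2$ when $y\in-U$. Average the identity
$$g_j^k(t)=g^k(t,y)-\sum_{i\ne j}g_i^k(y_i)$$
over $U$ for a lower bound, and over $-U$ for an upper bound. This gives $|g^k_j|\le C+e_k$ with $\|e_k\|_1\to0$. Truncating the components at $\pm C$ therefore changes $g^k$ by $o(1)$ in $L^1$.

After truncation, pass to weak-* limits $g_j$ along a subsequence and put $g=\sum_jg_j$. Then $fg\ge0$ almost everywhere, and
$$\int fg=\lim\int fg^k=\lim\int|f|\,|g^k|>0.$$
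The limit is positive because the truncated $g^k$ are uniformly bounded, $\|g^k\|_1\to1$, and $\{f=0\}$ is a null set.

*Step 2: monotonicity.* For $t<t'$ in $(-1,1)$, the set of $y$ with $f(t,y)<0<f(t',y)$ has nonempty interior, since $f$ takes both signs on the slice through $(t+t')/2$. By Fubini's theorem, $g_j(t)\le g_j(t')$ for all $t<t'$ outside a null set. We may thus take each $g_j$ to be nondecreasing.

Every neighborhood of a point $x\in\Gamma$ meets both $\{f>0\}$ and $\{f<0\}$ in sets of positive measure. Hence $g(x)=0$ if each $g_j$ is continuous at $x_j$. There are only countably many discontinuities, so $g=0$ almost everywhere on $\Gamma$.

*Step 3: smoothness.* Every $t\in(-1,1)$ is the $j$th coordinate of a point of $\Gamma$. Near that point, write $\Gamma$ as $x_i=\psi(x_j,y)$, where $i\ne j$ and $y$ now denotes the other $s-2\ge1$ coordinates. Almost everywhere,
$$g_j(x_j)=-g_i\{\psi(x_j,y)\}-\sum_{l\ne i,j}g_l(y_l).$$
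Integrate against a smooth bump function of $y$ with integral one. In the first term, substitute $u=\psi(x_j,y)$ for one coordinate of $y$, which is possible because the partial derivatives of $\psi$ do not vanish. The resulting integral is smooth in $x_j$. A monotone function that agrees almost everywhere with a smooth one on an open interval equals it there. So each $g_j$ is smooth and $g=0$ on $\Gamma$.

*Step 4: positive derivatives.* On $\Gamma$ we have $g_j'(x_j)=\lambda(x)\partial_jf(x)$ for all $j$, with $\lambda$ smooth and nonnegative. Suppose $\lambda(x)=0$. Then $g_1'(x_1)=0$, so $\lambda$ vanishes at every point of $\Gamma$ with first coordinate $x_1$. Since $s\ge3$, the second coordinates of these points fill a neighborhood of $x_2$. Hence $g_2'=0$ near $x_2$, and $\lambda=0$ near $x$.

The zero set of $\lambda$ is therefore open and closed in the connected set $\Gamma$. If it were all of $\Gamma$, every $g_j$ would be constant and $g$ would vanish, contradicting $\int fg>0$. So $\lambda>0$. □

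**Proof of Theorem 5.** After reflecting coordinates, we may assume that all partial derivatives of $m$ are positive. Write $\Gamma=\{m=c\}$.

Assume (b), and let $\Omega_0\subset\Omega$ be a closed box. We verify the hypothesis of Theorem 1(4) on $\Omega_0$. If $\Gamma$ misses $\Omega_0$, take $g_c=\pm1$. Otherwise, note that $(g_j')_j$ is parallel to $\nabla m$ on $\Gamma$, so we may assume that every $g_j$ is increasing. Restrict $g_j$ to the smallest interval containing the $j$th projection of $\Gamma\cap\Omega_0$, and extend it to a continuous strictly increasing function on $\mathbf R$. The sum $g_c$ of these extensions is bounded on $\Omega_0$ and vanishes on $\Gamma\cap\Omega_0$.

If $x\in\Omega_0$ and $m(x)>c$, the segment from $x$ to the lowest corner of $\Omega_0$ meets $\Gamma$ at some $x'\le x$ with $x'\ne x$. Thus $g_c(x)>g_c(x')=0$. The case $m(x)<c$ is symmetric. This proves (a). For $s=2$, each level set is a graph $x_2=\psi(x_1)$ with $\psi'\ne0$, so (b) always holds.

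Now assume (a) and $s\ge3$. Fix $x^0\in\Gamma$ and consider the box centered at $x^0$ with half-widths $h/\partial_jm(x^0)$. For small $h$, the function $(m-c)/h$, rescaled to $[-1,1]^s$, satisfies the hypotheses of Lemma A.3. Hence near $x^0$ there is a smooth positive function $\lambda$ on $\Gamma$ such that $\lambda\,\partial_jm$ is a function of $x_j$ alone, for every $j$.

The ratio of two such functions $\lambda$ is locally a function of $x_1$ alone and also of $x_2$ alone. Since $s\ge3$, the pair $(x_1,x_2)$ is part of a local coordinate system on $\Gamma$, so the ratio is locally constant. The forms $d\log\lambda$ therefore fit together into a closed one-form on $\Gamma$. As $\Gamma$ is simply connected, $\lambda$ can be chosen globally.

Each nonempty set $\Gamma\cap\{x_j=t\}$ is connected, by the observation preceding Lemma A.3. Thus $\lambda\,\partial_jm=g_j'(x_j)$ on all of $\Gamma$, for a smooth function $g_j$ with positive derivative. The sum $\sum_jg_j(x_j)$ has zero differential along $\Gamma$ and is constant there. Subtracting this constant gives (b). □
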